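# Nonnegative matrix underapproximation can require an almost exponential number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix underapproximation (NMU) extracts nonnegative rank-one factors one at a time, as principal component analysis (PCA) does with signed factors. The first step of PCA removes at least a fraction $1/r$ of the squared Frobenius norm of a matrix of rank $r$. We show that the corresponding worst-case fraction for NMU, over nonnegative matrices of rank at most $r$, is $2^{-r^{1+o(1)}}$. The worst-case number of factors needed to underapproximate such a matrix with a fixed relative error in $(0,1)$ is $2^{r^{1+o(1)}}$. We also consider images that are exact mixtures of at most $r$ materials. For every $\eta>0$ and all large $r$, we construct one on which NMU and sparse NMU, solved to global optimality with arbitrary penalty parameters, still have relative error close to one after $2^{r^{1-\eta}}$ steps. The lower bounds come from nonnegative matrices of low rank, and of size exponential in $r$, in which every large submatrix contains a zero.

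*Keywords:* Nonnegative matrix factorization; Underapproximation; Sparsity; Spectral mixture analysis; Algebraic geometry codes

## 1. Introduction

A hyperspectral image with $m$ pixels and $n$ bands is stored as a matrix $M\in\mathbb R^{m\times n}_+$. In the linear mixing model, $M=WH$, where the $r$ rows of $H\ge0$ are the spectra of the materials and $W\ge 0$ contains their abundances. Nonnegative matrix factorization (NMF) looks for all $r$ terms simultaneously. Nonnegative matrix underapproximation (NMU), introduced by Gillis and Glineur [8], looks for them recursively. Gillis and Plemmons [9] added a sparsity penalty, so that each step solves

$$\min_{u\ge0,\ v\ge0}\ \|R-uv^T\|_F^2+\mu\|u\|_0\quad\text{such that}\quad uv^T\le R. \tag{1.1}$$

Here $R$ is the current residual, which starts at $M$ and is then replaced by $R-uv^T$. Plain NMU is the case $\mu=0$.

It is proved in [9] that suitable penalties recover the materials in $r$ steps when every pixel contains one material and the spectra are linearly independent. Guarantees for mixed pixels are left open there. It is also observed that the recursion gives larger errors than NMF. Two basic questions arise.

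- How much of a nonnegative matrix of rank $r$ can one step remove? For PCA the answer is at least a fraction $1/r$.
- If the linear mixing model holds exactly, do well-chosen penalties make the error small after a number of steps comparable with $r$?

We answer the first question up to a factor $r^{o(1)}$ in the exponent, and the second in the negative. Both answers depend on how thoroughly the zeros of a nonnegative matrix of low rank can be spread.

For signed matrices this is a classical subject. By the Frankl–Rödl theorem [5], the matrix with entries $|s\cap t|-\lfloor p/4\rfloor$, indexed by subsets of a $p$-element set, has a zero in every submatrix of density $2^{-cp}$, for a constant $c>0$. Squaring its entries gives a nonnegative matrix of rank $r=O(p^2)$, and hence a bound $2^{-\Omega(\sqrt r)}$ for the first question. We know of no stronger bound in the literature. The scale $\sqrt r$ also governs the results of [10] on constant submatrices of nonnegative integer matrices with bounded mean.

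The closest recent work is by Pelleriti and Pokutta [13]. They prove that certain shifted Hamming distance matrices have nonnegative rank exponential in their rank. This concerns exact factorization: their base instance has no zeros, and they show that it has multiplicative approximations of polynomial nonnegative rank. It is therefore easy to underapproximate. Wang and Wu [17] place a prescribed value in every large submatrix by sharing a fully linear proof [2] between rows and columns. We use both ideas, a shifted distance and a shared proof. The new task is to keep the matrix nonnegative and its rank almost linear in the exponent of the density.

Section 2 states the combinatorial result, and Section 3 derives its consequences for NMU. Section 4 constructs the matrix, and Section 5 locates its zeros.

**Notation.** Inequalities between matrices are entrywise, $\|x\|_0$ is the number of nonzero entries of $x$, and $[p]=\{1,\dots,p\}$. The *density* of a subset of a finite set is its relative size, and $\mathbb E$ denotes an average. An *underapproximation of $M$ with $\ell$ terms* is a product $UV\le M$ with $U\in\mathbb R_+^{m\times\ell}$ and $V\in\mathbb R_+^{\ell\times n}$.

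## 2. Spreading the zeros of a nonnegative matrix

Call a matrix *$\alpha$-blocking* if every set of rows of density at least $\alpha$ meets every set of columns of density at least $\alpha$ in a zero entry. A rank-one underapproximation of such a matrix is supported on less than a fraction $\alpha$ of the entries.

**Theorem 1.** *Let $0<\eta<1$. For all sufficiently large $r$ there are a nonnegative integer matrix $Z$, with $2^{O(r)}$ rows and columns, and an integer $\omega\ge1$ with the following properties.*

1. *The matrix $M=Z+\omega\mathbf 1\mathbf 1^T$ equals $WH$ for $0/1$ matrices $W,H$ of inner dimension less than $r$. In particular, $\operatorname{rank}Z\le r$.*
2. *All rows of $Z$ have the same mean $\bar Z\le r$, the entries of $M$ are at most $2\bar Z$, and $\omega/\bar Z\to0$ as $r\to\infty$.*
3. *$Z$ is $2^{-r^{1-\eta}}$-blocking.*

An entry of $M$ will essentially count the failed tests in a proof shared between a row and a column. Three difficulties have to be overcome.

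1. The count must never be smaller than $\omega$. We arrange that the proof certifies its own number of failures. This is possible because a short linear hash determines a sparse pattern of failures (Section 4.3).
2. No small collection of tests may be forced to succeed, since violating them would give a large submatrix without zeros. The tests therefore enforce only equations over a very large field (Sections 4.1 and 4.2).
3. Every large submatrix must contain a proof with exactly $\omega$ failures. We show that large sets of rows and columns cannot detect whether the equations hold (Section 5).

## 3. How much can NMU extract?

In this section we assume Theorem 1.

### 3.1. Arbitrary underapproximations

**Theorem 2.** *Let $0<\varepsilon,\eta<1$.*

*(a) Every nonnegative matrix $M$ of rank at most $r$ has an underapproximation with at most $(1+4\sqrt r/\varepsilon)^r$ terms, supported on disjoint sets of rows, such that $\|M-UV\|_F\le\varepsilon\|M\|_F$.*

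*(b) For all sufficiently large $r$ there is a nonzero nonnegative matrix $Z$ of rank at most $r$ such that every underapproximation with $\ell$ terms satisfies*
$$\|Z-UV\|_F^2\ \ge\ \big(1-4\ell\,2^{-r^{1-\eta}}\big)\|Z\|_F^2 .$$

**Proof.** (a) This is a standard covering argument. Put $\delta=\varepsilon/(2\sqrt r)$, and take a $\delta$-net of the unit sphere of the row space with at most $(1+2/\delta)^r$ points. Let $p_j$ be the norm of the projection of the $j$th unit vector onto the row space. Then $\|p\|_2\le\sqrt r$, and $|f_j|\le p_j\|f\|_2$ for every $f$ in the row space.

If a normalized row $a$ is within $\delta$ of a net point $c$, then $v=\max(0,c-\delta p)$ satisfies $0\le a-v\le a-c+\delta p$. Hence $\|a-v\|_2\le\delta+\delta\sqrt r\le\varepsilon$. Assign each nonzero row to such a net point, and use one term for each net point.

(b) Take $Z$ from Theorem 1 and put $\alpha=2^{-r^{1-\eta}}$. At most $\ell\alpha mn$ entries of $UV$ are nonzero. Each of them reduces the squared error by at most $4\bar Z^2$, while $\|Z\|_F^2\ge mn\bar Z^2$. □

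Let $\gamma_r$ be the infimum, over nonzero nonnegative matrices of rank at most $r$, of the fraction of $\|M\|_F^2$ removed by an optimal NMU step. In (a), the reductions of the squared error due to the different terms add up. Taking $\varepsilon=1/2$ gives, for large $r$,
$$\tfrac34(1+8\sqrt r)^{-r}\ \le\ \gamma_r\ \le\ 4\cdot2^{-r^{1-\eta}} .$$
Thus $\gamma_r=2^{-r^{1+o(1)}}$. Likewise, the worst-case number of terms needed for a fixed relative error in $(0,1)$ is $2^{r^{1+o(1)}}$.

### 3.2. Sparse NMU with mixed pixels

The matrix $M$ of Theorem 1 has an exact NMF with fewer than $r$ terms. Nevertheless, optimal steps remove essentially only its constant background $\omega$, and are then stopped by the zeros of $Z$.

**Theorem 3.** *Let $0<\varepsilon,\eta<1$. For all sufficiently large $r$ there is a nonzero matrix $M=WH$, with $0/1$ factors of inner dimension at most $r$, with the following property. Perform $\ell\le2^{r^{1-\eta}}$ steps of (1.1), using any penalties $\mu_1,\dots,\mu_\ell\ge0$ and any globally optimal solutions. Then the final residual has Frobenius norm at least $(1-\varepsilon)\|M\|_F$.*

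**Proof.** Apply Theorem 1 with $\eta/2$, and put $\alpha=2^{-\lfloor r^{1-\eta/2}\rfloor}$ and $L=2\bar Z$. For large $r$ we have $\ell\le\alpha^{-1/100}$ and $L=\alpha^{-o(1)}$. After repeating each row and column $1/\alpha$ times, we may assume that $\alpha m$ and $\alpha n$ are integers. We use the blocking property in the following form.

$(\ast)$ Let $X=uv^T$ with $u,v\ge0$, and suppose that $X\le c$ at the zeros of $Z$ in a submatrix $I\times C$. Then $X\le c$ on all of $I\times C$ after deleting at most $\alpha m$ rows and $\alpha n$ columns.

Indeed, delete the $\alpha m$ rows of $I$ with largest $u_i$ and the $\alpha n$ columns of $C$ with largest $v_j$ (all of them if there are fewer). If any entries remain, the deleted rows and columns meet in a zero of $Z$, and the value of $X$ there dominates the remaining entries.

Consider a step $X=uv^T$ with residual $R$. The *loss* of row $i$ is $\mathbb E_jX_{ij}$, and its *gain* is $G_i=\mathbb E_jX_{ij}(2R_{ij}-X_{ij})$. The gain is at most $L^2$, and at most $2L$ times the loss. A row is *active* if $u_i>0$. With $\bar\mu=\mu/n$, the step maximizes the sum of $G_i-\bar\mu$ over the active rows. In particular, every active row has $G_i\ge\bar\mu$.

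A row is *fresh* if it was not active in any earlier step. Subtracting the constant $\omega$ from a fresh row has gain $G^\circ=\omega^2+2\omega\bar Z\ge3$. Apply $(\ast)$ to the fresh rows and all columns, with $c=\omega$, and call the remaining rows and columns *regular* for this step. A regular row has loss at most $\omega+\alpha L$, and
$$G_i\le G^\circ+\alpha L^2-\Delta_i,\qquad\text{where}\quad\Delta_i=\frac1n\sum_{j\text{ regular}}(\omega-X_{ij})^2. \tag{3.1}$$
This follows from $(Z_{ij}+\omega-X_{ij})^2\ge Z_{ij}^2+(\omega-X_{ij})^2$ in the regular columns.

*Claim.* Let $\alpha\le\vartheta\le1$, and let $I$ be a set of regular rows of one step with $\Delta_i\le\vartheta$. In any later step, all but $\alpha m$ rows of $I$ have loss at most $6L\vartheta^{1/3}$.

To see this, put $\delta=\vartheta^{1/3}$, and let $b$ be the largest $v_j$ in a regular column. For $i\in I$ we have $0\le\omega-u_ib\le2\sqrt\vartheta\le2\delta$. Let $C$ consist of the regular columns with $v_j\ge(1-\delta)b$. The other regular columns have $\omega-X_{ij}\ge\delta$, so their density is at most $\vartheta/\delta^2=\delta$. On $I\times C$, every later residual is at most $Z+3L\delta$. By $(\ast)$, all but $\alpha m$ rows of $I$ lose at most $3L\delta+L(\delta+2\alpha)\le6L\delta$. This proves the claim.

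As long as $\bar\mu\ge G^\circ-\sqrt\alpha$, inequality (3.1) shows that every active regular row has $\Delta_i\le2\sqrt\alpha$.

Now consider the first step with $\bar\mu<G^\circ-\sqrt\alpha$, if there is one. By the claim, the rows that are not fresh have gain at most $12L^2(2\sqrt\alpha)^{1/3}\le\alpha^{1/7}$, apart from a set of density $2\ell\alpha$. Let $p$ be the density of the inactive regular rows. Compare the step with the feasible solution that subtracts $\omega$ from all fresh rows. By (3.1),
$$\frac1m\sum_{i\text{ active, regular}}\Delta_i+(G^\circ-\bar\mu)p\ \le\ (2\ell+2)\alpha L^2+\max(0,\alpha^{1/7}-\bar\mu).$$
The first term on the right is at most $\alpha^{0.9}$. If $\bar\mu\ge\alpha^{1/7}$, then $p\le\alpha^{0.4}$. Otherwise $G^\circ-\bar\mu\ge1$, so $p\le2\alpha^{1/7}$. In both cases Markov's inequality shows that the fresh rows, apart from a set of density $3\alpha^{1/14}$, are active and regular with $\Delta_i\le\alpha^{1/14}$.

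Consequently, outside a set of density $4\alpha^{1/14}$, each row is either never active, or is regular with $\Delta_i\le\alpha^{1/14}$ when it first becomes active. Apply the claim to every pair of steps. No row loses more than $L$ in total, so the mean entry of the sum $UV$ of all extracted terms is at most
$$\omega+\alpha L+6\ell L\alpha^{1/42}+L(4\alpha^{1/14}+\ell^2\alpha)\le\omega+1 .$$
Therefore
$$\|M-UV\|_F^2\ge\|M\|_F^2-2L(\omega+1)mn\ge\Big(1-\frac{4(\omega+1)}{\bar Z}\Big)\|M\|_F^2,$$
and the last factor tends to one. □

## 4. Construction of the matrix

Fix an integer $d\ge13$, and let $g$ tend to infinity through the powers of $128$. Implied constants depend only on $d$. Let $\mathbb F$ be the field with $q=2^{14}$ elements. Since its characteristic is two, sums and differences coincide.

### 4.1. Codes on a grid

The tower of Garcia and Stichtenoth [6] provides a curve over $\mathbb F$ of genus less than $g$ with at least $127g$ rational points. Choose a rational point $\infty$ and a set $P$ of $100g$ other rational points. Let $\mathcal L_j$ be the space of functions whose only pole is at $\infty$, of order at most $jg$.

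The curve has places of every degree at least $4g+3$ [16, Section 5.2]. Choose places $\theta_1,\dots,\theta_d$ of prime degrees $10g<p_1<\dots<p_d<20g$, with residue fields $\mathbb K_a$. As the degrees are coprime, $\mathbb K=\mathbb K_1\otimes\dots\otimes\mathbb K_d$ is a field.

Put $\mathcal V_j=\mathcal L_j^{\otimes d}$, so that $\mathcal V_i\mathcal V_j\subseteq\mathcal V_{i+j}$. For $j<100$, evaluation identifies $\mathcal V_j$ with a space of arrays on the grid $P^d$, which has $N=(100g)^d$ points. A *line* always means a line of the grid parallel to an axis. Evaluation at $(\theta_1,\dots,\theta_d)$ is a linear and multiplicative map $\pi$ with values in $\mathbb K$. Define
$$S=\mathcal V_{96}\cap\ker\pi,\qquad S'=\mathcal V_{94}\cap\ker\pi .$$
Let $\mathcal N$ be the span of the arrays that are supported on one line, say parallel to axis $a$, and agree on that line with a function in $\mathcal L_{96}$ vanishing at $\theta_a$.

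The Riemann–Roch theorem and the elementary properties of tensor products give the following facts.

- We have $\dim\mathcal V_2>g^d$, and $\pi$ is injective on $\mathcal V_2$.
- The map $\pi$ takes $\mathcal V_{22}$ onto $\mathbb K$. We fix a linear right inverse $\iota:\mathbb K\to\mathcal V_{22}$.
- An array is in $\mathcal V_{96}$ if and only if it lies in $\mathcal L_{96}$ on every line. A nonzero such array has at least $(4g)^d$ nonzero entries.
- We have $S\subseteq\mathcal N$, because the kernel of a tensor product of maps is the sum of the kernels in the separate factors. At each grid point, some element of $S$ is nonzero.

The first lemma uses the error-locator argument from coding theory.

**Lemma 1.** *If $\nu\in\mathcal N$, $Y\in\mathcal V_{96}$ and $\|\nu+Y\|_0\le g^d$, then $\pi(Y)=0$.*

**Proof.** Choose a nonzero $f\in\mathcal V_2$ that vanishes on the support of $\nu+Y$. Then $f\nu=fY$ on the grid. Extend evaluation at $\theta_a$ from $\mathcal L_{98}$ to a linear map $\mathbb F^P\to\mathbb K_a$. The tensor product of these maps annihilates $f\mathcal N$, and it takes $fY$ to $\pi(f)\pi(Y)$. Since $\pi(f)\ne0$, the result follows. □

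### 4.2. From circuits to a bounded number of equations

Let $\sigma_a$ be the automorphism of $\mathbb K$ that raises elements of $\mathbb K_a$ to the $q$th power and fixes the other factors. A *basic equation* has one of the forms
$$w_i+w_j=w_k,\qquad w_iw_j=w_k,\qquad \sigma_a(w_i)=w_j,\qquad w_i=c\quad(c\in\mathbb K).$$
The next lemma combines the multiplication method of [3] with permutation routing [1], which was used for proof checking in [14].

**Lemma 2.** *There is an integer $J$, depending only on $d$, with the following property. Let $C(a,a')$ be a NAND circuit with at most $g^{d-2}/3$ gates and inputs. There are an $\mathbb F_2$-linear map $\kappa_1$ from the bit strings $a$ to $\mathbb K$, and $J-1$ basic equations in $w_1,\dots,w_J$, which have a solution with $w_1=\kappa_1(a)$ if and only if $C(a,a')=1$ for some $a'$.*

**Proof.** Call a relation or operation *simple* if it can be expressed by $O(1)$ basic equations with $O(1)$ auxiliary unknowns.

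*Linear maps.* Let $\mathbb K^{(a)}$ be the fixed field of $\sigma_a$, and let $\mathrm{Tr}_a$ be the trace onto it. Since $p_a$ is odd, the additive form of Hilbert's Theorem 90 shows that $y=\mathrm{Tr}_a(w)$ if and only if $\sigma_a(y)=y$ and $w+y=\sigma_a(z)+z$ for some $z$. Hence traces are simple.

For $a\ne b$, every linear map $\mathbb K_a\to\mathbb K_b$ has the form $x\mapsto\mathrm{Tr}_a(cx)$ with $c\in\mathbb K_a\otimes\mathbb K_b$. Applied to an element of $\mathbb K^{(b)}$, the same formula moves factor $a$ to factor $b$ through this map and leaves the other factors unchanged. We use the largest factor $\mathbb K_d$ as temporary storage. On $\mathbb K^{(d)}$, two moves apply any linear map to one factor, and three moves exchange two factors through any given linear maps.

*Arrays.* Fix $g$ points of $P$. Let $E_a:\mathbb F^g\to\mathbb K_a$ be a linear interpolation at these points by functions in $\mathcal L_3$, followed by evaluation at $\theta_a$. Evaluation at $\theta_a$ is injective on $\mathcal L_6$. Thus $E_a$ is injective, and a fixed linear map recovers the entrywise product of $x$ and $y$ from $E_a(x)E_a(y)$.

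Represent arrays on $[g]^{d-1}$ in $\mathbb K^{(d)}$ through $E_1\otimes\dots\otimes E_{d-1}$. By the preceding paragraphs, the following are simple: being such a representation, sums, entrywise products, a linear map along an axis, and the exchange of two axes.

*Permutations.* Regard arrays on $[g]^{d-2}$ as arrays on $[g]^{d-1}$ that are constant along the last axis. We can apply a separate matrix to each line parallel to axis $a$: exchange axis $a$ with the last axis, multiply entrywise by a fixed array, and sum along the last axis.

Every permutation of $[g]^{d-2}$ is a product of $2d-5$ permutations, each of which preserves all lines parallel to some axis. Indeed, join the line through each point to the parallel line through its image. König's theorem colors the edges of this $g$-regular bipartite multigraph with $g$ colors. This factors the permutation into a permutation within lines, one within the transverse layers, and another within lines. Induction on the dimension applies to the layers. Hence every permutation is simple.

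*The circuit.* Give each gate three cells of an array on $[g]^{d-2}$, and each input one cell. Require that the array equal its entrywise square, and that it be invariant under a permutation whose cycles are the sets of cells carrying the same wire. Two more permutations and a fixed $0/1$ mask express all NAND relations. Another mask requires the output to be $1$.

Let $\kappa_1(a)$ represent the array with $a$ in its input cells and zeros elsewhere. A last mask compares these cells with the array represented by $w_1$. Repeating equations and adding unused unknowns gives the stated numbers. □

### 4.3. Certifying the number of failures

Put $\omega=g^{d-5}$. For a $J$-tuple $\nu$ of arrays on $P^d$, apply a fixed parity-check matrix of $\mathcal L_{96}\subseteq\mathbb F^P$ to every line of every component. The resulting syndrome vanishes exactly on $\mathcal V_{96}^J$, and each entry of $\nu$ affects at most $100dg$ of its entries.

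Identify the positions of the syndrome, through their binary addresses, with distinct elements $\tau$ of an extension of $\mathbb F$ of degree $O(\log g)$. Define the linear hash
$$h(\nu)=\Big(\sum_\tau \mathrm{syn}(\nu)_\tau\,\tau^i\Big)_{0\le i<200dg\omega}.$$
It vanishes on $\mathcal V_{96}^J$, and it is injective on tuples with at most $\omega$ nonzero entries. Indeed, if two such tuples have the same hash, the Vandermonde determinant shows that their difference has zero syndrome. The difference is then zero because $2\omega<(4g)^d$.

Consider a circuit whose input $a$ consists of a hash value and the indicator vectors of sets $s,t\subseteq[4\omega]$. Its input $a'$ is a sorted list of the at most $\omega$ nonzero entries of a tuple $e'$. It accepts if $e'$ has the given hash and $\|e'\|_0+|s\cap t|=\omega$.

This circuit can be built with $O(g^2\omega\log^{O(1)}g)=o(g^{d-2})$ gates. Table lookups convert the list into $O(g\omega)$ contributions $(y,\tau)$ to the syndrome. The hash consists of the first coefficients of $\sum y/(1-\tau X)$. These are computed in quasi-linear size by adding the fractions in a binary tree and dividing power series [7, Chapters 8–10].

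Apply Lemma 2, and put $\kappa(\nu,s,t)=(\kappa_1(h(\nu),s,t),0,\dots,0)\in\mathbb K^J$. This map is additive, with sets added as indicator vectors, and it is unchanged when an element of $\mathcal V_{96}^J$ is added to $\nu$. Write the $J$ equations, including the one for $w_1$, as $\Phi(w)=\kappa(\nu,s,t)$. Then
$$\Phi(w)=\kappa(\nu,s,t)\text{ is solvable}\iff \exists\,e':\ h(e')=h(\nu),\ \ \|e'\|_0+|s\cap t|=\omega. \tag{4.1}$$

### 4.4. The entries

We hide the unknowns by inner products, as in leakage-resilient computation [4]. Put $b_1=10^{d+1}J$. For $z=(c_i,a_{il},a'_{il})\in\mathbb K^{J(2b_1+1)}$, define
$$w_i(z)=c_i+\sum_{l=1}^{b_1}a_{il}a'_{il}.$$

Let $\mathcal X$ be the following $\mathbb F$-linear space. An element $x$ is a family of members of $\mathcal V_{24}$. Their images under $\pi$ are required to be the coordinates of some $z=z(x)$, together with the images of these coordinates under each of $\sigma_1,\dots,\sigma_d$.

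In the expression $\Phi(w(z))$, replace every coordinate or automorphic image by the corresponding member of $x$, and every constant term $c$ by $\iota(c)$. This defines $Q(x)\in\mathcal V_{96}^J$ with
$$\pi Q(x)=\Phi(w(z(x))).$$
Apart from a fixed array, each component of $Q(x)$ is a polynomial of degree at most four in the $O(1)$ members of $x$.

The matrix $Z_0$ has rows $(x,\xi,s)$ and columns $(y,\zeta,t)$ in $\mathcal X\times\mathcal N^J\times2^{[4\omega]}$. Its entries are
$$\|e\|_0+|s\cap t|-\omega,\qquad e=\xi+\zeta+Q(x+y)+\iota\kappa(\xi+\zeta,s,t). \tag{4.2}$$

**Lemma 3.** *The matrix $Z_0$ is nonnegative.*

**Proof.** Suppose that $\|e\|_0+|s\cap t|<\omega$. By Lemma 1, applied to each component of $e$, the system $\Phi(w)=\kappa(\xi+\zeta,s,t)$ is solvable. By (4.1), some $e'$ satisfies $\|e'\|_0+|s\cap t|=\omega$ and $h(e')=h(\xi+\zeta)=h(e)$. Injectivity of $h$ gives $e'=e$, a contradiction. □

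We add one more mask. Let $b_2$ be a constant, chosen in Lemma 5. For $A\in\mathcal V_2^{b_2}$ and $B\in((S')^J)^{b_2}$, put $A\cdot B=\sum_lA_lB_l\in S^J$. The matrix $Z_1$ has rows $(x,\xi,s,A,B)$ and columns $(y,\zeta,t,A',B')$. Its entries are given by (4.2), with $\xi+\zeta$ replaced by
$$\xi+\zeta+(A+A')\cdot(B+B').$$
Every entry of $Z_1$ is an entry of $Z_0$, so $Z_1\ge0$. The following result is proved in Section 5.

**Proposition 1.** *For a suitable constant $b_2$ and all large $g$, the matrix $Z_1$ is $\beta$-blocking with $\beta=2^{-g^{d-12}}$.*

**Proof of Theorem 1.** Choose $d>12/\eta$, and let $Z$ consist of the rows of $Z_1$ with $|s|=2\omega$. It has $2^{O(g^d)}$ rows and columns.

The term $\kappa$ is unaffected by the last mask, and it equals $\kappa(\xi,s,0)+\kappa(\zeta,0,t)$. Hence each of the $JN$ entries of $e$ depends on the row only through $O(1)$ elements of $\mathbb F$. The indicator that this entry is nonzero is therefore a sum of $O(1)$ rank-one $0/1$ matrices. Also, $|s\cap t|$ is a sum of $4\omega$ such matrices. Thus $M=WH$ with $0/1$ factors of inner dimension at most $Cg^d$, for a constant $C\ge J100^d$.

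Adding $\delta\in S^J$ to $\zeta$ adds $\delta$ to $e$. So, along any row, every entry of $e$ is uniformly distributed in $\mathbb F$. The mean of $|s\cap t|$ is $\omega$. Every row of $Z$ therefore has mean $\bar Z=(1-1/q)JN$. The entries of $M$ are at most $JN+2\omega\le2\bar Z$, and $\omega=o(\bar Z)$.

The retained rows have density at least $1/(4\omega+1)$, so $Z$ is $(4\omega+1)\beta$-blocking. Take the largest $g$ with $Cg^d<r$. Then $g^d=\Omega(r)$, and $(4\omega+1)\beta\le2^{-r^{1-\eta}}$ for large $r$. □

## 5. Finding zeros in large submatrices

In this section we prove Proposition 1. We first replace a submatrix without zeros by two functions of low algebraic complexity, in the spirit of the pattern matrix method [15]. We then estimate an average of their squares in two incompatible ways. Squares of low-degree functions play a related role in [11].

### 5.1. Balanced configurations

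Call $\mathbf c=(\xi,s,\zeta,t)$, with $\xi,\zeta\in\mathcal N^J$, *balanced* if $\|\xi+\zeta\|_0+|s\cap t|=\omega$. For $x\in\mathcal X$ put
$$Y_{\mathbf c}(x)=Q(x)+\iota\kappa(\xi+\zeta,s,t).$$
If $\mathbf c$ is balanced, then the system $\Phi(w)=\kappa(\xi+\zeta,s,t)$ is solvable by (4.1). Moreover, if $Y=Y_{\mathbf c}(x+y)$ satisfies $\pi Y=0$, then $Y\in S^J$, and (4.2) gives
$$Z_0\big((x,\xi+\delta,s),\,(y,\zeta+\delta+Y,t)\big)=0\qquad\text{for all }\delta\in S^J. \tag{5.1}$$

We use two published results.

- *Bounded differences* [12]. In a product of $p$ finite sets, two subsets of density at least $\rho$ contain points that differ in at most $\sqrt{2p\ln(1/\rho)}$ coordinates.
- *Forbidden intersections* [5, Theorem 1.4]. There is an absolute constant $c>0$ with the following property. If $p/8\le l\le3p/8$, and two families $\mathcal F,\mathcal G$ of subsets of $[p]$ contain no pair $s\in\mathcal F$, $t\in\mathcal G$ with $|s\cap t|=l$, then $|\mathcal F||\mathcal G|\le(4-c)^p$.

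**Lemma 4.** *Any two subsets of $\mathcal N^J\times2^{[4\omega]}$ of density at least $\beta^2/64$ contain elements $(\xi,s)$ and $(\zeta,t)$, respectively, that form a balanced configuration.*

**Proof.** In each subset, keep the first coordinates whose fibers have density at least $\beta^2/128$. These form a set of density at least $\beta^2/128$ in $\mathcal N^J$.

The space $\mathcal N^J$ is the image, under summation, of a product of $O(g^{d-1})$ spaces, each supported on one line. Apply the first result to the preimages of the two sets. We obtain retained elements $\xi,\zeta$ with
$$\|\xi+\zeta\|_0=O\big(g\sqrt{g^{d-1}g^{d-12}}\big)\le\omega/2 .$$
Since $\log(1/\beta)=o(\omega)$, the second result applies to their fibers with $p=4\omega$ and $l=\omega-\|\xi+\zeta\|_0$. □

### 5.2. Functionals of low rank

For a linear functional $\lambda:S^J\to\mathbb F$, let
$$\mathrm{Ann}(\lambda)=\{f\in\mathcal V_2:\ \lambda(fB)=0\text{ for all }B\in(S')^J\}.$$
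The *rank* $\operatorname{rk}\lambda$ is the codimension of this space in $\mathcal V_2$. We call $\lambda$ *low* if $\operatorname{rk}\lambda\le g^d/2$.

Suppose that $\operatorname{rk}\lambda\le g^d$, and take a nonzero $f\in\mathrm{Ann}(\lambda)$. Since $\pi(f)\ne0$, we have
$$\mathcal V_{96}=S+f\mathcal V_{94},\qquad S\cap f\mathcal V_{94}=fS'.$$
Thus $\lambda$ has a unique linear extension $\lambda^*$ to $\mathcal V_{96}^J$ that vanishes on $f\mathcal V_{94}^J$.

This extension does not depend on $f$. Indeed, the extensions given by $f$ and $f'$ agree on $S^J$ and on $ff'\mathcal V_{22}^J$, and these two spaces span $\mathcal V_{96}^J$. If $\lambda$ and $\lambda'$ are low, their annihilators have a common nonzero element. Hence
$$(\lambda+\lambda')^*=\lambda^*+\lambda'^*,\qquad 0^*=0. \tag{5.2}$$

Let $\chi(a)=(-1)^{\mathrm{Tr}_{\mathbb F/\mathbb F_2}(a)}$. For a real function $\varphi$ on the rows, or columns, of $Z_0$, put
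$$\varphi_\lambda(x,\xi,s)=\mathbb E_{\delta\in S^J}\,\chi(\lambda(\delta))\,\varphi(x,\xi+\delta,s).$$
Then $\varphi=\sum_\lambda\varphi_\lambda$, and adding $\delta\in S^J$ to $\xi$ multiplies $\varphi_\lambda$ by $\chi(\lambda(\delta))$. The number of functionals is $\Omega_0=|S|^J\le q^{JN}$. Put $\varepsilon_0=q^{-5JN}$.

Suppose from now on that $\mathcal A\times\mathcal B$ is a submatrix of $Z_1$ without zeros, where both sets have density at least $\beta$.

**Lemma 5.** *If $b_2$ is a sufficiently large constant, there are functions $\varphi$ on the rows and $\psi$ on the columns of $Z_0$, with values in $[0,1]$ and means at least $\beta/2$, such that*

1. *the product of $\varphi$ and $\psi$ vanishes at every zero of $Z_0$;*
2. *the sums of $|\varphi_\lambda|$ and of $|\psi_\lambda|$, over the functionals that are not low, are everywhere at most $\varepsilon_0$.*

**Proof.** Choose $A,A'$ independently and uniformly, put $T=A+A'$, and define
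$$\varphi(x,\xi,s)=\mathbb E_B\,1_{\mathcal A}(x,\xi+T\cdot B,s,A,B),\qquad\psi(y,\zeta,t)=\mathbb E_{B'}\,1_{\mathcal B}(y,\zeta+T\cdot B',t,A',B').$$
The entry of $Z_1$ at these two indices equals the entry of $Z_0$ at $(x,\xi,s)$ and $(y,\zeta,t)$. This gives the first property. The means of $\varphi$ and $\psi$ are the densities of the slices of $\mathcal A$ and $\mathcal B$ at $A$ and $A'$. Both are at least $\beta/2$ with probability at least $\beta^2/4$.

The number $\varphi_\lambda(x,\xi,s)$ is the Fourier coefficient of the function $(\delta,B)\mapsto1_{\mathcal A}(x,\xi+\delta,s,A,B)$ at the functional $\lambda(\delta)+\lambda(T\cdot B)$. For fixed $A$, the functional $B\mapsto\lambda(T\cdot B)$ is uniformly distributed over $q^{b_2\operatorname{rk}\lambda}$ possibilities. Parseval's identity gives
$$\mathbb E_{A'}\,\varphi_\lambda(x,\xi,s)^2\le q^{-b_2\operatorname{rk}\lambda},$$
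and a symmetric bound holds for $\psi$.

Sum $|\varphi_\lambda|$ over all rows and $|\psi_\lambda|$ over all columns of $Z_0$, for all $\lambda$ that are not low. The expectation of the total is at most $q^{O(N)-b_2g^d/4}$, where the implied constant does not depend on $b_2$. Since $N=100^dg^d$, a large constant $b_2$ makes this smaller than $\varepsilon_0\beta^2/4$. Markov's inequality completes the proof. □

### 5.3. Two estimates for the same average

For $Y\in\mathcal V_{96}^J$ define
$$\varphi^Y=\sum_{\lambda\text{ low}}\chi(\lambda^*(Y))\,\varphi_\lambda,$$
and define $\psi^Y$ similarly. If $Y\in S^J$, then $\varphi^Y(x,\xi,s)$ is within $\varepsilon_0$ of $\varphi(x,\xi+Y,s)$. The definition thus extends translation to vectors $Y$ with $\pi Y\ne0$.

By orthogonality and (5.2),
$$\mathbb E_{\delta\in S^J}\,\varphi^Y(x,\xi+\delta,s)^2\,\psi^{Y'}(y,\zeta+\delta,t)^2=\sum\chi\big((\lambda_1+\lambda_2)^*(Y+Y')\big)\,(\varphi_{\lambda_1}\varphi_{\lambda_2})(x,\xi,s)\,(\psi_{\lambda_3}\psi_{\lambda_4})(y,\zeta,t), \tag{5.3}$$
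where the sum is over low functionals with $\lambda_1+\lambda_2=\lambda_3+\lambda_4$. This quantity is nonnegative, and it depends on $Y$ and $Y'$ only through their sum. Let $\Gamma_{\mathbf c}(x,y)$ be its value when $Y+Y'=Y_{\mathbf c}(x+y)$.

**Lemma 6.** *For every balanced $\mathbf c$, we have $\mathbb E_{x,y}\Gamma_{\mathbf c}(x,y)\le2q^{-7JN}$.*

**Proof.** Let $w^\circ$ solve $\Phi(w)=\kappa(\xi+\zeta,s,t)$. Let $\rho(z)$ be the density, relative to the uniform distribution, of the uniform distribution on $\{z:w(z)=w^\circ\}$.

If $\rho(z(x+y))>0$, then $\pi Y_{\mathbf c}(x+y)=0$. Take $Y=0$ and $Y'=Y_{\mathbf c}(x+y)$ on the left of (5.3). By (5.1) and Lemma 5, one of the two factors being squared has absolute value at most $\varepsilon_0$, and the other at most $2$. Hence
$$\mathbb E_{x,y}\,\rho(z(x+y))\,\Gamma_{\mathbf c}(x,y)\le4\varepsilon_0^2. \tag{5.4}$$

We now remove the weight $\rho$. All Fourier coefficients of $\rho-1$ have absolute value at most
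$$|\mathbb K|^{-b_1}\le q^{-10JN}.$$
Indeed, the $a_{il}$ and $a'_{il}$ are independent and uniform under $\rho$. A nontrivial character that involves no $c_i$ therefore has mean zero. If a character involves $c_i$, then each of the $b_1$ products $a_{il}a'_{il}$ contributes a factor $\pm1/|\mathbb K|$.

Consider one of the at most $\Omega_0^3$ terms on the right of (5.3), and choose a nonzero $f\in\mathrm{Ann}(\lambda_1+\lambda_2)$. Let $\mathcal X_f\subseteq\mathcal X$ consist of the families whose members all lie in $f\mathcal V_{22}$. This subspace has two properties.

- The map $z$ is onto when restricted to $\mathcal X_f$, because $\pi(f\mathcal V_{22})=\mathbb K$.
- Adding an element of $\mathcal X_f$ to $x$ changes $Q(x)$ by an element of $f\mathcal V_{94}^J$, because $Q$ has degree at most four and $22+3\cdot24=94$.

Restrict $x$ and $y$ to any two cosets of $\mathcal X_f$. By the second property, the character in our term is constant there. The term is thus a function of $x$ times a function of $y$, both bounded by $1$. By the first property, the Fourier coefficients of $\rho(z(\cdot))-1$ on a coset are bounded by $q^{-10JN}$. Parseval's identity and the Cauchy–Schwarz inequality show that the average of the term against $\rho(z(x+y))-1$ is at most $q^{-10JN}$ in absolute value.

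Summing over the terms and using (5.4), we obtain
$$\mathbb E_{x,y}\Gamma_{\mathbf c}(x,y)\le4\varepsilon_0^2+\Omega_0^3q^{-10JN}\le2q^{-7JN}.\qquad\square$$

**Lemma 7.** *The sum of $\mathbb E_{x,y}\Gamma_{\mathbf c}(x,y)$ over all balanced $\mathbf c$ is at least $2^{-16}\beta^6/\Omega_0$.*

**Proof.** For a fraction at least $\beta^2/16$ of the pairs $(x,y)$, both $\varphi(x,\cdot,\cdot)$ and $\psi(y,\cdot,\cdot)$ have mean at least $\beta/4$. Fix such a pair, and put
$$F(\xi,s)=\varphi^{\iota\kappa(\xi,s,0)}(x,\xi,s),\qquad G(\zeta,t)=\psi^{Q(x+y)+\iota\kappa(\zeta,0,t)}(y,\zeta,t).$$

When $s$ is fixed and $\xi$ ranges over a coset of $S^J$, the superscript of $\varphi$ is constant. On this coset, $F$ has the same mean as $\varphi$, because $0^*=0$. Its mean square is at most $1$, by Parseval's identity. Thus $\mathbb EF\ge\beta/4$ and $\mathbb EF^2\le1$. By the Cauchy–Schwarz inequality, $F\ge\beta/8$ on a set of density at least $\beta^2/64$. The same holds for $G$.

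Lemma 4 gives a balanced $\mathbf c$ with $F(\xi,s)G(\zeta,t)\ge\beta^2/64$. The two superscripts add up to $Y_{\mathbf c}(x+y)$. Keeping only $\delta=0$ on the left of (5.3), we obtain $\Gamma_{\mathbf c}(x,y)\ge2^{-12}\beta^4/\Omega_0$. All the $\Gamma_{\mathbf c}$ are nonnegative, so averaging over $(x,y)$ proves the lemma. □

**Proof of Proposition 1.** There are at most $q^{2JN}2^{8\omega}\le q^{3JN}$ configurations. By Lemma 6, the sum in Lemma 7 is at most $2q^{-4JN}$. By Lemma 7, it is at least $q^{-2JN}$ for large $g$, because $\log(1/\beta)=o(N)$. This contradiction shows that $\mathcal A\times\mathcal B$ contains a zero. □

## 6. Summary and further work

We have determined the worst-case efficiency of NMU as a function of the rank, up to a factor $r^{o(1)}$ in the exponent. One optimal step is guaranteed to remove only a fraction $2^{-r^{1+o(1)}}$ of the squared norm. We have also shown that the $r$-step guarantee of [9] for pure pixels has no counterpart for general mixtures. Even when an exact NMF with $r$ terms exists, optimal steps can stall for an almost exponential time under every choice of penalties.

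These are worst-case, asymptotic statements. Our images have exponentially many pixels and bands, and we do not claim that the spectra in Theorem 3 are linearly independent. That theorem concerns exact solutions of (1.1). It does not cover the heuristic of [9], which allows violations of the constraint and truncates the residual.

It remains open whether $\gamma_r=2^{-\Theta(r)}$. It would also be interesting to know how much violation of the constraint $uv^T\le R$ is needed for a recursive method to avoid this obstruction.
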